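# On the Complexity of Semantic Importing over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantic import relations, due to Kazakov and Ponomaryov, let an ontology reuse what another ontology says about selected symbols. We study networks of such relations, possibly with cycles, over finite domains. For $\textit{DL-Lite}^{\mathcal N}_{core}$ we prove that entailment over finite domains is undecidable, even if each import consists of seven concept names and no roles. Over arbitrary domains the same problem is in polynomial time. The proof uses only the restrictions "at most one" and "at most two", and we show that "at most one" alone is decidable. We also determine which of the 24 basic DL-Lite logics have decidable finite entailment. When only concept names are imported, finite entailment is decidable for $\mathcal{ALCHI}$ and $\mathcal{ALCHQ}$, and undecidable for $\mathcal{ALCIF}$.

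## 1 Introduction and Motivation

Large OWL ontologies are usually assembled from smaller ones. The standard import mechanism takes the union of their axioms, so two unrelated uses of one ontology can interfere. Kazakov and Ponomaryov [2017] avoid this by *semantic importing*. An import names a signature, and each model of the importing ontology must agree on that signature with some model of the imported one. They show that cyclic imports make entailment undecidable for $\mathcal{EL}$, although it remains semi-decidable. Among the remedies they suggest are importing only concept names, and writing the ontologies in DL-Lite, for which they conjecture decidability.

DL-Lite is mostly used to describe databases, so its intended models are often finite. With cyclic imports this assumption matters even in the weakest DL-Lite logic. Suppose that an ontology $\mathcal O_1$ describes an organizational unit:

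$$\mathsf{Member}\sqsubseteq\exists\mathsf{reportsTo},\quad \exists\mathsf{reportsTo}^-\sqsubseteq\mathsf{Head},\quad \mathsf{Head}\sqsubseteq\mathsf{Member},$$

$$\mathsf{Head}\sqsubseteq\exists\mathsf{instructs},\quad \exists\mathsf{instructs}^-\sqsubseteq\mathsf{Staff},\quad \mathsf{Staff}\sqsubseteq\mathsf{Member},\quad \mathsf{Head}\sqsubseteq\neg\mathsf{Staff}.$$

To say that the staff again form a unit, let $\mathcal O_1$ import $\mathsf{Staff}$ from $\mathcal O_2=\{\mathsf{Staff}\equiv\mathsf{Member}\}$, and let $\mathcal O_2$ import $\mathsf{Member}$ from $\mathcal O_1$. Every nonempty unit now contains a strictly smaller nonempty unit. Hence $\mathsf{Member}$ is empty in all finite models. It is satisfiable in an infinite model, so ordinary entailment misses this modelling error.

We show that such errors cannot be detected in general, even when both remedies are applied together. Our main result is that finite entailment is undecidable for $\textit{DL-Lite}^{\mathcal N}_{core}$-networks that import only concept names (Theorem 1). It is not even semi-decidable. Over arbitrary domains, entailment in $\textit{DL-Lite}^{\mathcal N}_{core}$-networks takes polynomial time (Theorem 6).

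We also locate the border of decidability. In the table, networks may be cyclic and $\alpha$ ranges over *core*, *krom*, *horn* and *bool*.

| DLs | Imported symbols | Finite entailment | Theorems |
|---|---|---|---|
| $\textit{DL-Lite}^{\mathcal N}_\alpha$, $\textit{DL-Lite}^{\mathcal{HN}}_\alpha$, $\textit{DL-Lite}^{\mathcal F}_{bool}$, $\mathcal{ALCIF}$ | concept names, or arbitrary | coRE-complete | 1, 3 |
| $\textit{DL-Lite}^{\mathcal{HF}}_\alpha$ | arbitrary | coRE-complete | 2, 3 |
| $\mathcal{ALCHI}$, $\mathcal{ALCHQ}$ | concept names | decidable | 4 |
| $\textit{DL-Lite}_\alpha$, $\textit{DL-Lite}^{\mathcal H}_\alpha$ | arbitrary | decidable | 4 |
| $\textit{DL-Lite}^{\mathcal F}_\alpha$ with $\alpha\ne bool$ | arbitrary | decidable | 5 |

The conjecture of Kazakov and Ponomaryov concerns arbitrary domains. The table settles its finite counterpart for the 24 basic logics.

Sections 2–4 discuss earlier work and give the definitions. Section 5 shows that networks can iterate linear maps on cardinalities, and Section 6 proves the lower bounds. Section 7 relates finite models to boundedness conditions on trees, and Section 8 proves the upper bounds.

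## 2 Related Work

The closest work is [Kazakov and Ponomaryov, 2017], from which we take the definition of networks and their unfolding along import paths. Their undecidability proof stores a computation on a chain of imported roles. In our main construction no role is shared, and the computation is carried by the cardinalities of seven concepts. Sharing concept names between finitely many components has been studied for fusions [Baader et al., 2002] and for import-by-query [Cuenca Grau and Motik, 2012]. A cyclic network unfolds into infinitely many components.

For a single ontology, finite reasoning with counting reduces to finite systems of linear inequalities [Lenzerini and Nobili, 1990], and it is ExpTime-complete for $\mathcal{ALCQI}$ [Lutz et al., 2005]. Horn languages with functionality are handled by reversing cycles and ordering the remaining cardinalities [Cosmadakis et al., 1990; Rosati, 2008; Ibáñez-García et al., 2014]. Lemma 8 carries this idea to an infinite tree. Modal logics that are decidable over arbitrary models but not over finite ones were constructed by Michaliszyn et al. [2012].

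Our main reduction borrows from probabilistic automata. Numerical encodings of correspondence problems were used for the isolation of cut-points by Bertoni et al. [1977] and Blondel and Canterini [2003]. Making matrices positive by adding a dominant stochastic part goes back to Turakainen [1969]. We add an argument that decides when the resulting orbit can be *rounded up* to a finite set. On the decidable side, Lemma 7 adapts Lemma 3.5 of Bertrand et al. [2019] from population games to trees. We also use the bounding quantifier, which Bojańczyk [2004] applied to finite satisfiability in the two-way $\mu$-calculus.

## 3 Preliminaries

We use standard DL notation and follow Artale et al. [2009] for DL-Lite. A *role* $R$ is a role name or its inverse. A *basic concept* $B$ is $\bot$, a concept name, or ${\ge}j\,R$ with $j\ge1$. We write $\exists R$ for ${\ge}1\,R$. The subscript of $\textit{DL-Lite}^\beta_\alpha$ gives the form of concept inclusions:

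- *core*: $B\sqsubseteq B'$ and $B\sqsubseteq\neg B'$;
- *krom*: these, and $\neg B\sqsubseteq B'$;
- *horn*: $B_1\sqcap\dots\sqcap B_n\sqsubseteq B$;
- *bool*: inclusions between Boolean combinations of basic concepts.

With no superscript, only $j=1$ is allowed. The superscript $\mathcal F$ adds axioms $\mathsf{Fun}(R)$, that is, ${\ge}2\,R\sqsubseteq\bot$. The superscript $\mathcal N$ allows every $j$, and $\mathcal H$ adds role inclusions. Together with $\mathcal{HF}$ and $\mathcal{HN}$, this gives the 24 *basic* logics.

We write $\mathcal I=_\Sigma\mathcal J$ if the two interpretations have the same domain and interpret the symbols of $\Sigma$ alike. When the interpretation is clear, $|A|$ is the size of the extension of $A$. Vectors are compared componentwise, $\mathbf 1$ is the all-ones vector, and $m(s)$ is the mean of the coordinates of $s$.

We use four known results.

**Fact 1** [Ruohonen, 1985; Finkel, 2015]. The *infinite Post correspondence problem* is coRE-complete. An instance consists of a finite nonempty alphabet $\Lambda$ and morphisms $g,h:\Lambda^*\to\{1,2\}^*$ that map letters to nonempty words. The question is whether it has a *solution*, that is, an infinite word $\xi$ with $g(\xi)=h(\xi)$. (A block code reduces any target alphabet to two letters.)

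**Fact 2** [Bojańczyk, 2004]. Let $\mathbb BY.\varphi$ mean that the finite sets $Y$ satisfying $\varphi$ have bounded size. For monadic second-order (MSO) formulas $\psi$ and $\varphi$, it is decidable whether $\exists\bar X\,(\psi(\bar X)\wedge\mathbb BY.\varphi(\bar X,Y))$ holds in the infinite binary tree.

**Fact 3** [Grädel et al., 1997]. Finite satisfiability is decidable for two-variable logic with counting. All DLs in this paper translate into that logic.

**Fact 4** [Bouajjani et al., 1997]. Given a pushdown system, an initial configuration, and a nondeterministic finite automaton describing a set of configurations, one can decide in polynomial time whether that set is reachable.

## 4 Semantic Importing over Finite Domains

**Definition 1** [Kazakov and Ponomaryov, 2017]. An *ontology network* $\mathcal N$ is a finite set of *import relations* $\langle\mathcal O_1,\Sigma,\mathcal O_2\rangle$, read "$\mathcal O_1$ imports $\Sigma$ from $\mathcal O_2$". A *model agreement* over a domain $\Delta$ assigns to each ontology $\mathcal O$ a set $\mu(\mathcal O)$ of models of $\mathcal O$ with domain $\Delta$. For every import relation $\langle\mathcal O_1,\Sigma,\mathcal O_2\rangle$ and every $\mathcal I\in\mu(\mathcal O_1)$, there must be some $\mathcal J\in\mu(\mathcal O_2)$ with $\mathcal I=_\Sigma\mathcal J$.

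Ontologies and signatures are finite. We regard ontologies as named, so two of them may have the same axioms.

**Definition 2.** An ontology $\mathcal O$ *entails* $C\sqsubseteq D$ in $\mathcal N$ if this inclusion holds in all members of $\mu(\mathcal O)$, for every model agreement $\mu$. It *finitely entails* $C\sqsubseteq D$ if this is so for every model agreement over a finite domain. A concept name $Z$ is *(finitely) satisfiable* at $\mathcal O$ if $Z\sqsubseteq\bot$ is not (finitely) entailed.

The query $C\sqsubseteq D$ is a concept inclusion of the logic at hand. In the logics with superscript $\mathcal F$ we do not count $\mathsf{Fun}(R)$ as a query.

For upper bounds it suffices to decide satisfiability. Indeed, take a fresh name $Z$, and add a new ontology with the axioms and imports of $\mathcal O$, together with $Z\sqsubseteq C$ and $Z\sqsubseteq\neg D$. These two inclusions can be rewritten in the same logic. Then $Z$ is (finitely) satisfiable at the new ontology iff the query is not (finitely) entailed.

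The finite sequences of consecutive import relations that start in $\mathcal O$ form the *tree of paths*. Its root is the empty path $\epsilon$. We write $\mathcal O_p$ for the ontology in which $p$ ends. If $p'$ extends $p$ by an import of $\Sigma$, then $(p,\Sigma,p')$ is an *edge*. A *tree model* is a family of models $\mathcal I_p\models\mathcal O_p$ with $\mathcal I_p=_\Sigma\mathcal I_{p'}$ for all edges. It is *finite* if the common domain is finite.

**Lemma 1.** *$Z$ is (finitely) satisfiable at $\mathcal O$ iff there is a (finite) tree model in which $Z$ is nonempty at the root.*

*Proof.* Given an agreement and a member of $\mu(\mathcal O)$, choose the $\mathcal I_p\in\mu(\mathcal O_p)$ by induction on $p$. Given a tree model, put $\mu(\mathcal O')=\{\mathcal I_p\mid\mathcal O_p=\mathcal O'\}$. ∎

For an acyclic network the tree is finite, so finite entailment is decidable by Fact 3. Our lower bounds therefore need cycles.

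## 5 Expressiveness of Ontology Networks over Finite Domains

In this section $\mathcal L$ is one of two logics. The first is $\textit{DL-Lite}_{core}$ extended with axioms ${\ge}2\,R\sqsubseteq\bot$ and ${\ge}3\,R\sqsubseteq\bot$. The second is $\textit{DL-Lite}^{\mathcal F}_{bool}$. Both can bound a cardinality from below by a linear form.

**Lemma 2.** *Let $A_1,\dots,A_d,B$ be concept names and $c_1,\dots,c_d$ nonnegative rationals. One can compute an $\mathcal L$-ontology $\mathcal T$ and a number $c$ with the following properties.*

1. *Every finite model of $\mathcal T$ satisfies $\sum_i c_i|A_i|\le|B|$.*
2. *Every finite interpretation that satisfies this inequality and has at least $c|B|$ elements becomes a model of $\mathcal T$ after reinterpreting fresh symbols.*

*Proof.* For $j=1,2$, let $\mathsf{le}_j(C,D)$ consist of the axioms

$$C\sqsubseteq\exists s,\qquad\exists s^-\sqsubseteq D,\qquad{\ge}(j+1)\,s^-\sqsubseteq\bot,$$

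where $s$ is fresh. A suitable $s$ exists iff $|C|\le j|D|$. In $\textit{DL-Lite}^{\mathcal F}_{bool}$ we instead define $\mathsf{le}_2(C,D)$ as $C\sqsubseteq C'\sqcup C''$ together with $\mathsf{le}_1(C',D)$ and $\mathsf{le}_1(C'',D)$, for fresh $C',C''$.

Clearing denominators turns the inequality into $\sum_i n_i|A_i|\le n|B|$ with $n\ge1$. Choose $e\ge1$ with $2^e\ge n$, and add $(2^e-n)|B|$ to both sides. For finite sets this gives an equivalent inequality

$$|C_1|+\dots+|C_l|\le2^e|B|,$$

where each $C_j$ is $B$ or one of the $A_i$. Take fresh names $F_1,\dots,F_l$ and $D_0,\dots,D_{e-1}$, and put $D_e=B$. Let $\mathcal T$ consist of

$$\mathsf{le}_1(C_j,F_j),\qquad F_j\sqsubseteq\neg F_{j'}\ \ (j\ne j'),\qquad F_j\sqsubseteq D_0,\qquad\mathsf{le}_2(D_i,D_{i+1})\ \ (i<e).$$

In a finite model, $\sum_j|C_j|\le|D_0|\le2^e|B|$. For the second claim put $c=2^e$. Let $D_i$, for $i<e$, be any set of size $2^{e-i}|B|$. Let the $F_j$ be disjoint subsets of $D_0$ of sizes $|C_j|$. ∎

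From now on we write such inequalities as axioms. They bound $|B|$ only from below, so a model may round every value up. The next definition takes this into account.

**Definition 3.** A *linear system* of dimension $d$ consists of a vector $v\in\mathbb Q_{\ge0}^d$ and finitely many matrices $M_a\in\mathbb Q_{\ge0}^{d\times d}$, $a\in\Lambda$. A *cover* of the system is a set $S\subseteq\mathbb Q_{\ge0}^d$ such that

- (C1) $s\ge v$ for some $s\in S$;
- (C2) $m(s)\le1$ for all $s\in S$;
- (C3) for all $s\in S$ and $a\in\Lambda$ there is $s'\in S$ with $s'\ge M_as$.

**Lemma 3.** *From a linear system of dimension $d$ one can compute an $\mathcal L$-network, an ontology $\mathcal O_{init}$ in it, and a name $U$, such that $U$ is finitely satisfiable at $\mathcal O_{init}$ iff the system has a finite cover. Every import signature consists of $d+1$ concept names.*

*Proof.* Let $\Sigma=\{U,X_1,\dots,X_d\}$ and $\Sigma'=\{U,X'_1,\dots,X'_d\}$. The ontologies are as follows, with $i=1,\dots,d$ and $a\in\Lambda$:

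$$\begin{aligned}
\mathcal O_{init}:&\quad v_i\,|U|\le|X'_i|;\\
\mathcal O_{copy}:&\quad X'_i\equiv X_i,\qquad\textstyle\sum_j\frac1d|X_j|\le|U|;\\
\mathcal O_a:&\quad\textstyle\sum_j M_a[i,j]\,|X_j|\le|X'_i|.
\end{aligned}$$

The ontology $\mathcal O_{init}$ and all $\mathcal O_a$ import $\Sigma'$ from $\mathcal O_{copy}$. The ontology $\mathcal O_{copy}$ imports $\Sigma$ from every $\mathcal O_a$.

Let $\mu$ be an agreement over a finite domain, and suppose that $\mathcal I\in\mu(\mathcal O_{init})$ has $N=|U^{\mathcal I}|>0$. Put

$$S=\Bigl\{\tfrac1N\bigl(|X_1^{\mathcal J}|,\dots,|X_d^{\mathcal J}|\bigr)\ \Bigm|\ \mathcal J\in\mu(\mathcal O_{copy}),\ U^{\mathcal J}=U^{\mathcal I}\Bigr\}.$$

This set is finite, and every import preserves $U$. The import of $\mathcal O_{init}$ gives (C1). The inequality in $\mathcal O_{copy}$ gives (C2). Following the imports from $\mathcal O_{copy}$ to $\mathcal O_a$ and back gives (C3).

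Conversely, let $S$ be a finite cover, and let $N$ be a common denominator of its entries. Write $[n]=\{1,\dots,n\}$. We use a domain $[D]$ and always interpret $U$ as $[N]$. Say that the names $X_i$ *represent* $s$ if each $X_i$ is interpreted as $[Ns_i]$, and likewise for the $X'_i$. Define $\mu$ as follows.

- $\mu(\mathcal O_{init})$ has one member, in which the $X'_i$ represent a vector given by (C1).
- $\mu(\mathcal O_{copy})$ has one member for each $s\in S$, in which both the $X_i$ and the $X'_i$ represent $s$.
- $\mu(\mathcal O_a)$ has one member for each $s\in S$, in which the $X_i$ represent $s$ and the $X'_i$ represent a vector $s'$ given by (C3).

All inequalities hold, and every import has a witness. These finitely many extensions do not depend on $D$. For large $D$, Lemma 2 therefore supplies interpretations of the fresh symbols, none of which is imported. ∎

## 6 Hardness Results

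We construct a linear system in which rounding up raises the mean permanently. Along a solution of a correspondence problem the mean tends to $1$, so no rounding is possible. If there is no solution, every branch eventually has enough room to be rounded to a fixed point.

**Lemma 4.** *From an instance $g,h$ of the infinite Post correspondence problem one can compute a linear system of dimension $6$ that has a finite cover iff the instance has no solution.*

*Proof.* For a finite or infinite word $u$ over $\{1,2\}$, let $\langle u\rangle=\sum_i u_i100^{-i}$. Distinct infinite words have distinct values. For $w\in\Lambda^*$ put

$$x(w)=\tfrac12\bigl(\langle g(w)\rangle-\langle h(w)\rangle\bigr),\qquad y(w)=\tfrac12\,100^{-|g(w)|},\qquad z(w)=\tfrac12\,100^{-|h(w)|}.$$

The first formula also defines $x(\xi)$ for infinite $\xi$. If $w$ is the prefix of $\xi$ of length $n$, then

$$|x(\xi)-x(w)|\le100^{-n}.\tag{1}$$

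*The matrices.* Fix a letter $a$, and put

$$\gamma=\langle g(a)\rangle,\quad\eta=\langle h(a)\rangle,\quad\lambda=100^{-|g(a)|},\quad\rho=100^{-|h(a)|}.$$

These four numbers are positive and smaller than $\theta=1/40$. Appending $a$ to $w$ changes $(x,y,z)$ into $(x+\gamma y-\eta z,\ \lambda y,\ \rho z)$. Hence the six quantities

$$m=1-x^2,\qquad q=(q_1,\dots,q_5)=(xy,\ xz,\ y^2,\ yz,\ z^2)$$

change by the following linear map $L_a$:

$$\begin{aligned}
m'&=m-2\gamma q_1+2\eta q_2-\gamma^2q_3+2\gamma\eta q_4-\eta^2q_5,\\
q'_1&=\lambda(q_1+\gamma q_3-\eta q_4),\qquad q'_2=\rho(q_2+\gamma q_4-\eta q_5),\\
q'_3&=\lambda^2q_3,\qquad q'_4=\lambda\rho q_4,\qquad q'_5=\rho^2q_5.
\end{aligned}$$

Over all six equations, the absolute values of the coefficients of the $q_j$ add up to at most $6\theta+11\theta^2<1/6$.

Consider the linear bijection of $\mathbb Q^6$ given by

$$\Phi(m,q)=(m+q_1,\ \dots,\ m+q_5,\ m-q_1-\dots-q_5).$$

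The mean of $\Phi(m,q)$ is $m$. Put $M_a=\Phi L_a\Phi^{-1}$ and $v_w=\Phi(1-x(w)^2,q(w))$. Then $v_{wa}=M_av_w$. The initial vector is the one for the empty word,

$$v=(1,1,\tfrac54,\tfrac54,\tfrac54,\tfrac14).$$

The matrices have two properties. First, $M_a\mathbf 1=\mathbf 1$, because $\mathbf 1=\Phi(1,0)$ and $L_a$ fixes $(1,0)$.

Second, all entries of $M_a$ are strictly positive. To see this, let $s=\Phi(m,q)$. Each coordinate of $M_as$ has the form $m+\sum_jc_jq_j$ with $\sum_j|c_j|<1/6$. As a linear form in $s$, the mean $m$ has all coefficients equal to $1/6$. The form $q_j=s_j-m$ has coefficients of absolute value at most $1$. So every coefficient of $m+\sum_jc_jq_j$ is positive.

*If there is a solution, every cover is infinite.* Let $\xi=a_1a_2\dots$ be a solution, let $w_n$ be its prefix of length $n$, and let $S$ be a cover. By (C1) and (C3), there are $s^0,s^1,\ldots\in S$ with $s^0\ge v$ and $s^n\ge M_{a_n}s^{n-1}$. The matrices are nonnegative, so $s^n\ge v_{w_n}$ for all $n$.

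Suppose that $s^n\ne v_{w_n}$ for some $n$. Strict positivity gives $s^{n+1}\ge v_{w_{n+1}}+\delta\mathbf 1$ for some $\delta>0$. Since all matrices fix $\mathbf 1$, we get $s^j\ge v_{w_j}+\delta\mathbf 1$ for all $j>n$. Therefore

$$m(s^j)\ge1-x(w_j)^2+\delta.$$

By (1), $x(w_j)$ tends to $x(\xi)=0$. This contradicts (C2).

Thus $S$ contains all the vectors $v_{w_n}$. They are pairwise distinct, because $q_3(w_n)$ is strictly decreasing.

*If there is no solution, there is a finite cover.* By (1), the function $x$ is continuous on the compact space of infinite words. It has no zero there, so $|x(\xi)|\ge2\delta$ for some $\delta\in(0,1)$ and all $\xi$. Choose $n\ge1$ with $5\cdot100^{-n}\le\delta^2$.

Let $|w|=n$. Then $|x(w)|\ge\delta$ by (1), and $|q_j(w)|\le100^{-n}$ for all $j$. So every coordinate of $v_w$ is at most $1-\delta^2+5\cdot100^{-n}\le1$, that is, $v_w\le\mathbf 1$. All vectors $v_w$, of any length, are nonnegative and have mean $1-x(w)^2\le1$. Hence $\{v_w\mid|w|<n\}\cup\{\mathbf 1\}$ is a finite cover. ∎

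**Theorem 1.** *Finite entailment in cyclic networks is coRE-hard for $\textit{DL-Lite}^{\mathcal N}_{core}$ and for $\textit{DL-Lite}^{\mathcal F}_{bool}$, even if every import signature consists of seven concept names. For the first logic, the only number restrictions needed besides $\exists R$ are axioms ${\ge}2\,R\sqsubseteq\bot$ and ${\ge}3\,R\sqsubseteq\bot$.*

*Proof.* By Lemmas 3 and 4, $\mathcal O_{init}$ finitely entails $U\sqsubseteq\bot$ iff the given instance has a solution. Apply Fact 1. ∎

The theorem extends to all larger logics, including $\mathcal{ALCIF}$. The remaining undecidable cases combine functionality with role inclusions. For them we import a role and simulate a machine directly.

**Theorem 2.** *Finite entailment in cyclic $\textit{DL-Lite}^{\mathcal{HF}}_{core}$-networks with arbitrary import signatures is coRE-hard.*

*Proof.* Take a deterministic Turing machine started on a blank, one-way infinite tape. We may assume that it never moves off the left end, that it visits infinitely many cells unless it halts, and that a halting configuration repeats forever.

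Write a configuration as $\triangleright c_1\dots c_l\triangleleft$, with $\triangleright$ at position $0$. The $c_i$ describe the cells visited so far, and the scanned cell also carries the state. An inner symbol $b$ with neighbours $a$ and $c$ becomes $f(a,b,c)$. The symbol $\triangleleft$ with left neighbour $a$ becomes $e(a)$. If $e(a)\ne\triangleleft$, a new $\triangleleft$ is appended. Let $\triangleright c_0\triangleleft$ be the initial configuration.

We first describe the network in a richer syntax. The ontology $\mathcal O_{step}$ contains $\mathsf{Fun}(r)$, $\mathsf{Fun}(r^-)$ and

$$\begin{gathered}
X_\triangleright\sqsubseteq X'_\triangleright,\qquad X_\triangleleft\sqsubseteq H,\qquad\exists r^-.X_a\sqcap X_b\sqcap\exists r.X_c\sqsubseteq X'_{f(a,b,c)}\quad(b\text{ inner}),\\
\exists r^-.X_a\sqcap X_\triangleleft\sqsubseteq X'_{e(a)},\qquad\exists r^-.X_a\sqcap X_\triangleleft\sqsubseteq\exists r.X'_\triangleleft\quad(\text{the last only if }e(a)\ne\triangleleft).
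\end{gathered}$$

The ontology $\mathcal O_{copy}$ consists of all $X'_a\equiv X_a$. The ontology $\mathcal O_{init}$ consists of $A\sqsubseteq X_\triangleright\sqcap\exists r.(X_{c_0}\sqcap\exists r.X_\triangleleft)$. Both import $r$, $H$ and all $X_a$ from $\mathcal O_{step}$. In turn, $\mathcal O_{step}$ imports $r$, $H$ and all $X'_a$ from $\mathcal O_{copy}$. We claim that $\mathcal O_{init}$ finitely entails $A\sqsubseteq H$ iff the machine does not halt.

Suppose that it does not halt. Take a finite tree model with $d\in A$ at the root. The symbols $r$ and $H$ have the same meaning on all paths, and $r$ is a partial injection. By induction on $t$, if configuration $t$ has $a$ at position $i$, then $r^i(d)$ is defined and belongs to $X_a$ in copy $t$ of $\mathcal O_{step}$. The symbol $\triangleleft$ reaches every position $i\ge2$, so all these $r^i(d)$ belong to $H$. By finiteness and injectivity, one of them is $d$.

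Suppose that it halts, and let $n$ exceed all positions used. On the domain $\mathbb Z_n\cup\{*\}$, let $r$ be the successor function with a loop at $*$. In copy $t$ of $\mathcal O_{step}$, let $X_a$ and $X'_a$ contain the positions of $a$ in configurations $t$ and $t+1$, respectively. Put $0$ into $A$ and all other positions into $H$. Finally, add $*$ to every concept name. This determines a tree model that violates $A\sqsubseteq H$.

It remains to pass to $\textit{DL-Lite}^{\mathcal{HF}}_{core}$. Each replacement below implies the axiom it replaces, and can be satisfied in the countermodel just built. After naming subconcepts, the axioms outside the logic have the forms $\exists R^-.B\sqsubseteq B'$, $B\sqsubseteq\exists R.B'$ and $B_1\sqcap B_2\sqsubseteq B$, where $R\in\{r,r^-\}$. In the countermodel, the new names also contain $*$.

Replace the first form by the second. The second implies the first because $R$ is functional, and they are equivalent when $r$ is a permutation. Replace the second form by $B\sqsubseteq\exists s$, $s\sqsubseteq R$ and $\exists s^-\sqsubseteq B'$, with $s$ fresh. For the third we use a gadget of Artale et al. [2009], with fresh roles:

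$$\begin{gathered}
B_1\sqsubseteq\exists s_1,\quad B_2\sqsubseteq\exists s_2,\quad s_1\sqsubseteq u,\quad s_2\sqsubseteq u,\quad\mathsf{Fun}(u),\\
\exists s_1^-\sqsubseteq\exists s_3^-,\quad s_2\sqsubseteq u',\quad s_3\sqsubseteq u',\quad\mathsf{Fun}(u'^-),\quad\exists s_3\sqsubseteq B.
\end{gathered}$$

An element of $B_1\sqcap B_2$ has a common $s_1$- and $s_2$-successor. It must be the $s_3$-predecessor of that successor, so it belongs to $B$. In the countermodel, let $s_i$ be the identity on $B_i$ for $i=1,2$, and put

$$s_3=\{(d,d)\mid d\in B_1\cap B_2\}\cup\{(*,d)\mid d\in B_1\setminus B_2\},\qquad u=s_1\cup s_2,\qquad u'=s_2\cup s_3.$$

These relations satisfy the gadget. ∎

## 7 Reduction to Boundedness

For the remaining logics we characterize finite satisfiability without using exact cardinalities. We begin by removing the roles of DL-Lite.

A *set constraint* is a role-free concept inclusion, a *size constraint* $|A|\le|B|$, or a statement $A\leadsto B$, meaning that $B$ is nonempty if $A$ is. Here $A$ and $B$ are concept names, and we also allow $\top\leadsto B$. Networks of set constraints and their tree models are defined as before.

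**Lemma 5.** *Finite satisfiability in $\textit{DL-Lite}^{\mathcal F}_\alpha$- and $\textit{DL-Lite}^{\mathcal H}_\alpha$-networks reduces to finite satisfiability in networks of set constraints whose inclusions have the form $\alpha$. In the second case no size constraints are needed.*

*Proof.* Take a fresh concept name $E_R$ for each role $R$ over the role names of the network. Make the following changes.

- Replace $\exists R$ by $E_R$ in all axioms, and replace each imported role name $r$ by $E_r$ and $E_{r^-}$.
- Add all constraints $E_R\leadsto E_{R^-}$ to every ontology.
- Replace $R\sqsubseteq S$ by $E_R\sqsubseteq E_S$ and $E_{R^-}\sqsubseteq E_{S^-}$.
- Replace $\mathsf{Fun}(R)$ by $|E_{R^-}|\le|E_R|$.

A finite tree model of the original network gives one of the new network, with $E_R$ interpreted as $\exists R$.

For the converse, fix a role name $r$, and cut the tree at all edges that did not import $r$. On each component, $E_r$ and $E_{r^-}$ have constant extensions $P$ and $P'$. These are both empty or both nonempty. Interpret $r$ throughout the component as follows.

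- If neither $\mathsf{Fun}(r)$ nor $\mathsf{Fun}(r^-)$ occurs in the component, take $P\times P'$.
- If only $\mathsf{Fun}(r)$ occurs, take a surjection from $P$ to $P'$. The case of $\mathsf{Fun}(r^-)$ is symmetric.
- If both occur, take a bijection.

The size constraints guarantee that these maps exist. In each case $r$ has domain $P$ and range $P'$. Role inclusions occur only in the case $\mathcal H$, where all roles are products, so they hold as well. ∎

In the rest of this section only concept names are imported. Let $\Gamma$ be the finite set of concept names in use, and let $k=2^{|\Gamma|}$. A *type* is a subset of $\Gamma$, and the type of an element is the set of names it belongs to. For a set $T$ of types, let $T|_\Sigma=\{t\cap\Sigma\mid t\in T\}$.

**Definition 4.** A *profile* assigns a nonempty set $T_p$ of types to each path $p$, with $T_p|_\Sigma=T_{p'}|_\Sigma$ for every edge $(p,\Sigma,p')$. A *census* for it consists of positive integers $n_p(t)$, $t\in T_p$, such that for every edge and every $\sigma\subseteq\Sigma$,

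$$\sum_{t\in T_p,\ t\cap\Sigma=\sigma}n_p(t)\ =\sum_{t\in T_{p'},\ t\cap\Sigma=\sigma}n_{p'}(t).\tag{2}$$

**Lemma 6.** *The types realized in a finite tree model, with their multiplicities, form a profile with a census. Conversely, take a census, and suppose that each $\mathcal O_p$ has a model consisting of exactly $n_p(t)$ elements of each type $t\in T_p$. Then isomorphic copies of these models form a finite tree model.*

*Proof.* The first claim is immediate. For the second, proceed from the root. On every edge, (2) gives a bijection between the two domains that preserves the names in $\Sigma$. Use it to move the child's model to the parent's domain. ∎

To see which profiles have a census, fix $p$ and $t\in T_p$. Let $(p_{i-1},\Sigma_i,p_i)$, $i=1,\dots,l$, be the edges from the root to $p$. Define nonempty sets of types backwards by

$$W_l=\{t\},\qquad W_{i-1}=\{s\in T_{p_{i-1}}\mid s\cap\Sigma_i\in W_i|_{\Sigma_i}\}.$$

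Call $p_i$ a *split* of $(p,t)$ if some $s\in T_{p_i}\setminus W_i$ has $s\cap\Sigma_i\in W_i|_{\Sigma_i}$. The next proof follows the even-splitting argument of Bertrand et al. [2019].

**Lemma 7.** *A profile has a census iff the number of splits is bounded over all pairs $(p,t)$.*

*Proof.* For nonnegative numbers satisfying (2), put $w_i=\sum_{s\in W_i}n_{p_i}(s)$. By (2), $w_{i-1}$ is the total count at $p_i$ of the types whose restriction lies in $W_i|_{\Sigma_i}$. So $w_i=w_{i-1}$ unless $p_i$ is a split. In a census, $w_i<w_{i-1}$ at every split. The total count at the root therefore bounds the number of splits.

Conversely, let $b$ be a bound. Give each root type the count $k^{2b}$. On every edge and for every $\sigma$, divide the parent's total count for $\sigma$ as evenly as possible among the child's types that restrict to $\sigma$. This gives nonnegative integers satisfying (2).

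At a split $p_i$, some $\sigma\in W_i|_{\Sigma_i}$ has total count at least $w_{i-1}/k$. Some member of $W_i$ then receives at least $\lfloor w_{i-1}/k^2\rfloor$. Since $w_0\ge k^{2b}$ and there are at most $b$ splits, $n_p(t)=w_l\ge1$. ∎

Next we allow size constraints, but only Horn inclusions. For later use, let each path $p$ carry its own set $K_p$ of such constraints over $\Gamma$. For $X\subseteq\Gamma$, put $T_p[X]=\{t\in T_p\mid X\subseteq t\}$. We write $T_p[A]$ for $T_p[\{A\}]$ and $T_p[\top]$ for $T_p$. A profile is *Horn-admissible* if, for every $p$:

- $T_p$ is closed under intersection, and its types satisfy the inclusions in $K_p$;
- if $A\leadsto B$ or $|A|\le|B|$ is in $K_p$ and $T_p[A]\ne\emptyset$, then $T_p[B]\ne\emptyset$.

The *size graph* of such a profile has the vertices $(p,X)$ with $T_p[X]\ne\emptyset$. It has the following arcs between vertices:

- (a) from $(p,X)$ to $(p,Y)$ if $T_p[X]\subseteq T_p[Y]$, and this arc is *strict* if the inclusion is proper;
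- (b) in both directions between $(p,X)$ and $(p',X)$ if $(p,\Sigma,p')$ is an edge and $X\subseteq\Sigma$;
- (c) from $(p,\{A\})$ to $(p,\{B\})$ if $|A|\le|B|$ is in $K_p$.

**Lemma 8.** *The family $(K_p)$ has a finite tree model with $Z$ nonempty at the root iff there is a Horn-admissible profile with $T_\epsilon[Z]\ne\emptyset$ in whose size graph the number of strict arcs on a walk is bounded.*

*Proof.* Take a finite tree model. Let $V_p$ be the set of types realized at $p$, and let $T_p$ be its closure under intersection. Intersection commutes with restriction and preserves Horn inclusions. Moreover, $T_p[X]$ is the closure of $V_p[X]$ under intersection. So we obtain a Horn-admissible profile, and $T_p[X]\subseteq T_p[Y]$ iff $V_p[X]\subseteq V_p[Y]$.

Assign to $(p,X)$ the number of elements whose type at $p$ contains $X$. This number never decreases along an arc, and it increases along a strict arc. Hence the size of the domain is a bound.

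Conversely, let $\mathrm{rk}(p,X)$ be the largest number of strict arcs on a walk ending in $(p,X)$. Put $c_p(X)=k^{\mathrm{rk}(p,X)}$ for vertices, and $c_p(X)=0$ if $T_p[X]=\emptyset$. For $t\in T_p$ define, by downward induction on inclusion,

$$n_p(t)=c_p(t)-\sum_{t'\in T_p,\ t'\supsetneq t}n_p(t').$$

These integers are positive. Indeed, the sum has fewer than $k$ terms. For each term there is a strict arc from $(p,t')$ to $(p,t)$, so inductively $0<n_p(t')\le c_p(t')\le c_p(t)/k$.

We claim that for every $X\subseteq\Gamma$,

$$\sum_{t'\in T_p[X]}n_p(t')=c_p(X).\tag{3}$$

This is clear if $T_p[X]$ is empty. Otherwise the intersection $t$ of its members belongs to $T_p$, and $T_p[t]=T_p[X]$. The left side is then $c_p(t)$, which equals $c_p(X)$ by (a).

On an edge $(p,\Sigma,p')$, the arcs (b) and the definition of a profile give $c_p(X)=c_{p'}(X)$ for all $X\subseteq\Sigma$. By (3) and inclusion–exclusion, these values determine both sides of (2). So we have a census.

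An interpretation with $n_p(t)$ elements of each type $t$ satisfies the size constraints of $K_p$ by (3) and (c). It satisfies the other constraints by admissibility. The gluing of Lemma 6 now gives a finite tree model. ∎

Krom inclusions are not preserved by intersection. We reduce them to the Horn case by guessing how each concept compares with half of the domain.

Consider a network of set constraints whose inclusions have the form $L\sqsubseteq L'$ for literals $L,L'$. We treat $\bot$ as a concept name subject to $\bot\sqsubseteq\neg\bot$. We also close the inclusions and the size constraints under contraposition, so that $|L|\le|L'|$ yields $|\neg L'|\le|\neg L|$.

A *guess* assigns to each path $p$ a truth assignment $\tau_p$ and a map $\kappa_p$ from literals to $\{0,\frac12,1\}$ with $\kappa_p(\neg L)=1-\kappa_p(L)$. According to this value, a literal is *small*, *balanced* or *large*. We require that:

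- both maps agree along each edge on the imported names;
- $\kappa_p(L)\le\kappa_p(L')$ whenever $\mathcal O_p$ contains $L\sqsubseteq L'$ or $|L|\le|L'|$;
- $\tau_p(L)=\tau_p(L')$ whenever $\mathcal O_p$ contains $L\sqsubseteq L'$ and both literals are balanced.

A guess defines Horn constraints $K_p$ over new names $[L]$, one for each literal:

1. all constraints of $\mathcal O_p$, with each literal $L$ replaced by $[L]$;
2. $[L]\sqcap[\neg L]\sqsubseteq\bot$ for all $L$;
3. $[L']\sqsubseteq[L]$ for each inclusion $L\sqsubseteq L'$ of $\mathcal O_p$ between balanced literals;
4. $\top\leadsto[L]$ for each $L$ that is not small.

An edge that imported $A$ now imports $[A]$ and $[\neg A]$.

**Lemma 9.** *$Z$ is finitely satisfiable iff, for some guess, $(K_p)$ has a finite tree model with $[Z]$ nonempty at the root.*

*Proof.* Given a finite tree model over $\Delta$, define $\kappa_p(L)$ by comparing $|L|$ with $|\Delta|/2$. Let $\tau_p$ be the type at $p$ of one fixed element, and interpret $[L]$ as $L$. An inclusion between two sets of size $|\Delta|/2$ is an equality, so all requirements hold.

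Conversely, take a finite tree model of $(K_p)$ over $\Delta$. At each path, interpret the literals over $\Delta\times\{+,-\}$ as follows.

- A small literal $L$ denotes $[L]\times\{+\}$, and the large literal $\neg L$ denotes the complement.
- A balanced literal $L$ denotes $(L^*\times\{+\})\cup((\Delta\setminus L^*)\times\{-\})$. Here $L^*=[L]$ if $\tau_p(L)$ is false, and $L^*=\Delta\setminus[\neg L]$ otherwise.

We have $(\neg L)^*=\Delta\setminus L^*$, so complementary literals receive complementary sets. Also $[L]\subseteq L^*$ by item 2. The new interpretations agree along edges, since the data that define them do.

Up to contraposition, an inclusion $L\sqsubseteq L'$ either has $L$ small or has both literals balanced. In the first case $[L]\subseteq[L']$, and the extension of $L'$ contains $[L']\times\{+\}$ in all three classes. In the second case, items 1 and 3 and the condition on $\tau_p$ give $L^*=L'^*$. So all inclusions hold.

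Small, balanced and large literals have at most, exactly and at least $|\Delta|$ elements, respectively. This settles every size constraint except those between two small or two large literals. The former hold by item 1, and the latter by contraposition.

Finally, by item 4, $L$ is nonempty iff $[L]$ is. So the constraints $A\leadsto B$ hold, and $Z$ is nonempty at the root. ∎

## 8 Membership Results

**Theorem 3.** *For all logics in this paper, finite entailment in networks is in coRE. In the cases of Theorems 1 and 2, no computable function of the input bounds the domain size of a smallest finite countermodel.*

*Proof.* Over a fixed finite domain, the symbols of the input have finitely many interpretations. So there are finitely many candidate agreements, and each can be checked. Trying all domain sizes semi-decides non-entailment. A computable bound would turn this into a decision procedure. ∎

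For the next two theorems, note that the paths form a regular, prefix-closed set of words over the import relations. The tree of paths is therefore MSO-definable in the binary tree. Profiles and guesses are labellings of this tree over finite alphabets, so they can be represented by tuples of set variables.

**Theorem 4.** *Finite entailment is decidable for $\mathcal{ALCHI}$-networks and for $\mathcal{ALCHQ}$-networks that import only concept names. It is also decidable for $\textit{DL-Lite}^{\mathcal H}_{bool}$-networks with arbitrary imports.*

*Proof.* In the first two logics, a model can be extended by a copy $d'$ of any element $d$. For $\mathcal{ALCHI}$, interpret all symbols by their preimages under the map that sends $d'$ to $d$ and fixes the other elements. For $\mathcal{ALCHQ}$, give $d'$ the concept names and successors of $d$, and no predecessors. In both cases role inclusions are preserved. By induction on concepts, the old elements satisfy the same concepts as before, and $d'$ satisfies the same concepts as $d$.

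Call a set of types *admissible* for an ontology if some finite model of that ontology realizes exactly these types. The admissible sets can be computed by Fact 3. We claim that $Z$ is finitely satisfiable iff some profile satisfies three conditions: each $T_p$ is admissible for $\mathcal O_p$, some root type contains $Z$, and there is a census.

Necessity follows from Lemma 6. For sufficiency, fix a witnessing model for each of the finitely many pairs of an ontology and an admissible set. Multiply the census by a number larger than the sizes of all these models. By copying elements we obtain models with exactly the required multiplicities, and Lemma 6 applies.

The definition of a profile and the first two conditions are local, hence MSO-definable. By Lemma 7, the third condition is $\mathbb BY.\varphi$, where $\varphi$ says that $Y$ is the set of splits of some pair $(p,t)$. This is an MSO formula, because the sets $W_i$ label the prefixes of $p$ according to a local rule. Fact 2 gives decidability.

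The last claim follows from Lemma 5, since $A\leadsto B$ can be expressed by $A\sqsubseteq\exists s.B$ for a fresh role $s$ that is not imported. ∎

**Theorem 5.** *Finite entailment is decidable for $\textit{DL-Lite}^{\mathcal F}_\alpha$-networks with arbitrary imports, for $\alpha\in\{core,krom,horn\}$.*

*Proof.* For *horn*, which includes *core*, apply Lemmas 5 and 8. Horn-admissibility is a local condition. The size graph has at most $k$ vertices per path, and its arcs are determined locally.

Write $u\prec u'$ if some walk from $u$ to $u'$ contains a strict arc. This relation is transitive and MSO-definable. The number of strict arcs on walks is bounded iff $\prec$ is irreflexive and its finite chains have bounded size. A chain that involves $n$ paths has between $n$ and $kn$ vertices. So the latter condition is $\mathbb BY.\varphi$, where $\varphi$ says that $Y$ is the set of paths involved in a finite chain. Fact 2 applies.

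For *krom*, apply Lemma 9 before Lemma 8, and quantify existentially over the guess as well. The conditions on a guess are local, and $K_p$ depends only on $\mathcal O_p$ and the guess at $p$. ∎

Theorems 1–5 together cover all basic logics.

**Corollary 1.** *With arbitrary, possibly cyclic imports, finite entailment is decidable for a basic logic iff that logic is contained in $\textit{DL-Lite}^{\mathcal H}_{bool}$, $\textit{DL-Lite}^{\mathcal F}_{horn}$ or $\textit{DL-Lite}^{\mathcal F}_{krom}$. For the other 13 basic logics it is coRE-complete.*

Finally, we show that the hardness of $\textit{DL-Lite}^{\mathcal N}_{core}$ in Theorem 1 is caused by finiteness. The proof combines the usual unravelling of DL-Lite models [Artale et al., 2009] with pushdown reachability.

**Theorem 6.** *Over arbitrary domains, entailment in $\textit{DL-Lite}^{\mathcal N}_{core}$-networks with arbitrary, possibly cyclic imports is decidable in polynomial time.*

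*Proof.* We decide satisfiability of $Z$. Consider the basic concepts over the symbols of the network whose number is $1$ or occurs in the network. A *literal* is such a concept or its negation. Add to each ontology the valid inclusions $\bot\sqsubseteq\neg\bot$ and ${\ge}j'R\sqsubseteq{\ge}j\,R$ for $j<j'$. Then add all contrapositives.

Form a graph on the pairs $(p,L)$. It has an arc from $(p,L)$ to $(p,L')$ for each $L\sqsubseteq L'$ in $\mathcal O_p$. It has arcs in both directions between $(p,L)$ and $(p',L)$ whenever an edge from $p$ to $p'$ imports the symbol of $L$. For a basic concept $B$, call $(p,B)$

- *clashing* if there is a walk from it to $(p,\neg B)$;
- *needed* if it can be reached from $(\epsilon,Z)$ when jumps from $(p',\exists R)$ to $(p',\exists R^-)$ are also allowed.

We claim that $Z$ is satisfiable iff no needed vertex is clashing. In a tree model with $Z$ nonempty at the root, needed concepts are nonempty and clashing concepts are empty. This proves one direction.

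For the other, take a separate copy of each symbol for each path, and identify copies along the edges that import the symbol. The *closure* of a needed vertex is the set of basic concepts reachable from it without jumps. It satisfies all inclusions. Indeed, if it contained $B_1$ and $B_2$ with $B_1\sqsubseteq\neg B_2$, then contraposition would make the vertex clashing.

Start with one element labelled by the closure of $(\epsilon,Z)$. Whenever the label of an element contains $\exists R$, add fresh $R$-successors until their total number is the largest $j$ with ${\ge}j\,R$ in the label. Label the new elements by the closure of $\exists R^-$. Each new element starts with a single $R^-$-successor, which its label permits. In the limit, every element satisfies exactly the basic concepts in its label. This gives a tree model and proves the claim.

To test the condition, let $D(\mathcal O)$ be the set of pairs $(L,L')$ such that, for a path $p$ ending in $\mathcal O$, some walk from $(p,L)$ to $(p,L')$ stays in the subtree of $p$. These sets form the least family of preorders with two properties. First, $D(\mathcal O)$ contains the inclusions of $\mathcal O$. Second, for each import $\langle\mathcal O_1,\Sigma,\mathcal O_2\rangle$, the set $D(\mathcal O_1)$ contains the pairs of $D(\mathcal O_2)$ over $\Sigma$. So the sets can be computed in polynomial time.

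Now split a walk at its first exit from the subtree of $p$ and at its last return. A walk from $(p,L)$ to $(p,L')$ exists iff one of the following holds:

- $(L,L')\in D(\mathcal O_p)$;
- there are an edge $(p^-,\Sigma,p)$ and literals $K,K'$ over $\Sigma$ such that $(L,K),(K',L')\in D(\mathcal O_p)$ and there is a walk from $(p^-,K)$ to $(p^-,K')$.

Thus the clashing vertices are recognized by a nondeterministic automaton of polynomial size, which reads $p$ backwards and stores a pair of literals. The graph with jumps is the configuration graph of a pushdown system of polynomial size, with state $L$ and stack $p$. Fact 4 completes the proof. ∎

## 9 Conclusions

Over finite domains, importing only concept names and using DL-Lite do not suffice to make cyclic semantic importing decidable. Imported concepts carry their cardinalities, and a cycle of imports can apply linear maps to them any number of times. For $\textit{DL-Lite}^{\mathcal N}_{core}$ this turns a polynomial problem into one that is not semi-decidable. With functionality alone, Horn and Krom inclusions remain decidable, because a finite model exists exactly when certain chains of size comparisons can be kept bounded. Adding either "at most two" or full Boolean inclusions gives undecidability.

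Our decision procedures for finite entailment go through a general theorem on trees, and we have not determined the exact complexity of these cases. We also leave open whether Theorem 1 holds for networks with a single import cycle, and how far the number of imported concept names can be reduced.
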